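\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Pricing a Small-Cell Video Caching System with Overlapping Coverage: A Transition at Path-Loss Exponent Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storing popular videos at small-cell base stations (SBS) relieves the back-haul and creates a market in which a network service provider (NSP) leases SBSs to video retailers (VR). Li \emph{et al.} solved the resulting Stackelberg game in a Poisson network and found the storage size needed to keep every VR in it. Their analysis lets a user try only the nearest SBS holding its video, neglects noise, and equates the VRs' surcharge with the back-haul cost. In this paper, we solve the game both for that association rule and for the rule in which any covering SBS may serve the user, the latter with a decoding threshold below one so that cells overlap. We cover two regimes: a path-loss exponent $2<\alpha\le4$ with any noise power and any surcharge at least equal to the back-haul cost, and $\alpha\ge4$ with no noise and any positive surcharge. We prove that the NSP's marginal profit then decreases wherever it is positive. This yields the unique equilibrium allocation and a necessary and sufficient storage condition for each VR to participate, which contains the condition of Li \emph{et al.} as a special case. When any covering SBS may serve, the solution changes at $\alpha=4$. In the first regime with $\alpha<4$ and a small decoding threshold, the NSP leaves some SBSs unleased. We also show that the solution can fail if noise is admitted for $\alpha>4$, or if a lower surcharge is admitted for $\alpha<4$.
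\end{abstract}

\section{Introduction}
Much of the video traffic in a cellular network consists of repeated requests for the same files. If these files are cached at small-cell base stations (SBS), mobile users (MU) can be served without a back-haul transmission~\cite{femto}. The SBSs belong to a network service provider (NSP) and the videos to video retailers (VR), so the use of the caches depends on how they are priced.

In~\cite{li}, Li \emph{et al.} model this market as a Stackelberg game over a Poisson point process (PPP) of SBSs. Their Theorem~1 gives a rational formula for the cache hit probability. Their Theorem~2 gives a necessary and sufficient condition on the storage size for the validity of their optimal prices when all VRs take part. The equilibrium is then selected by a search over the number of participants. These results need three restrictions. Firstly, although the system model of~\cite{li} lets an MU be served whenever some covering SBS holds its video, the analysis tests only the nearest SBS holding it. Secondly, noise is neglected. Thirdly, the surcharge that a VR collects for a local download equals the back-haul cost, which makes one term of the NSP's profit cancel.

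Later work has mostly varied the market. A single VR faces several NSPs in~\cite{access}, and contracts under asymmetric information are designed in~\cite{contract}. Other caching games are solved in~\cite{shen,sedghani}, and the leasing decision of one content provider is optimized in~\cite{kroli}. In~\cite{depellegrini}, coverage discs of a fixed radius overlap and the providers' Nash equilibrium is proved unique, while the operator's best price is examined numerically.

Overlapping coverage defined by the signal-to-interference-plus-noise ratio (SINR) has been studied without pricing. The law of the number of covering stations is known~\cite{bk}, and in~\cite{bg} it is used to optimize the content placement. That optimization needs only the concavity of the hit probability. For pricing this is not enough. The rent depends on the derivative of the hit probability, so the curvature of the NSP's profit involves the third derivative, which competes with the second. To our knowledge, the pricing problem has not been solved under SINR-based overlapping coverage.

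In this paper, we solve it in two parameter regimes, stated as (C1) and (C2) in Section~\ref{sec:opt}. Together they contain the setting of~\cite{li} for every path-loss exponent $\alpha>2$. They also admit arbitrary noise when $\alpha\le4$ and the surcharge is at least the back-haul cost. We make four contributions.
\begin{enumerate}
\item In these regimes, we prove for both association rules that the NSP's marginal profit decreases wherever it is positive (Theorem~\ref{thm:reg}). When any covering SBS may serve, the SINR threshold is taken below one, since otherwise the problem is linear.
\item Under the same assumptions, we obtain the unique equilibrium allocation, its prices, and the exact storage size at which each VR enters (Theorem~\ref{thm:main}). This contains Theorem~2 of~\cite{li} and removes the search over the number of participants.
\item When any covering SBS may serve and the SINR threshold is small, we identify a transition at $\alpha=4$ (Corollary~\ref{cor:trans}). With the noise and surcharge assumptions of~\cite{li}, the NSP leases every SBS if $\alpha\ge4$ and withholds some if $\alpha<4$.
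\item We show that the restriction on the surcharge for $\alpha<4$ and the restriction on the noise for $\alpha>4$ cannot be dropped (Proposition~\ref{prop:sharp}).
\end{enumerate}

Several ingredients are borrowed. The formulas of Lemma~\ref{lem:hit} follow by known methods~\cite{abg,li,bg,py,handa}, and equalizing decreasing marginal revenues is classical~\cite{myerson,bulow}. The new step is Theorem~\ref{thm:reg}. Its proof uses a signed analogue, with thinning and noise, of the Pitman--Yor recursion for the largest Poisson--Dirichlet atom~\cite{py}, \cite[Eq.~(4.3)]{handa}; see~\cite{kb} for the link between that distribution and SINR. We iterate the recursion in the variation-diminishing manner of~\cite{karlin} and finish with the unimodality of self-decomposable laws~\cite{yamazato}. The value $\alpha=4$ corresponds to the stable index $1/2$, whose role in the shape of stable densities was established by Simon~\cite{simon1,simon2}.

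Sections~\ref{sec:model} and~\ref{sec:profit} set up the system and the profits, and Section~\ref{sec:form} states the game. Section~\ref{sec:opt} contains the main results, whose consequences and limits are discussed in Section~\ref{sec:disc}. Section~\ref{sec:num} evaluates two examples and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
We adopt the system of~\cite{li}, with one NSP and $V$ VRs.

\subsection{Network Model}
The SBSs form a homogeneous planar PPP $\Phi$ of intensity $\lambda$. Each transmits with power $P$, whether or not it is leased. The path-loss exponent is $\alpha>2$, the fading gains $h_x$ are independent unit-mean exponential variables, and the noise power is $\sigma^2\ge0$. Given a threshold $\delta>0$, the SBS at $x$ \emph{covers} the typical MU at the origin if
\[
\frac{Ph_x\|x\|^{-\alpha}}{\sum_{x'\in\Phi\setminus\{x\}}Ph_{x'}\|x'\|^{-\alpha}+\sigma^2}\ge\delta .
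\]
Let $\cN$ be the number of covering SBSs. Each of them supplies at least a fraction $\delta/(1+\delta)$ of the received power, so $\cN\le1+1/\delta$. Throughout, we write
\begin{equation}\label{eq:notation}
d=\frac2\alpha,\qquad c=\Gamma(1-d),\qquad
\omega=\frac{\sigma^2}{P\,(\pi\lambda c\,\Gamma(1+d))^{1/d}},\qquad
G(u)=e^{-u-\omega u^{1/d}}.
\end{equation}

\subsection{Preferences and Video Placement}
The MUs issue $D>0$ requests per unit area and period. A request goes to VR $v$ with probability $q_v$, where $q_1\ge\cdots\ge q_V>0$. The Zipf law $q_v\propto v^{-\gamma}$ of~\cite{li} is one example.

There are $N$ videos and each SBS stores $Q\le N$ of them. The videos are split into $F=N/Q$ groups. Independently of everything else, an SBS is assigned to VR $v$ with probability $\tau_v$ and stores a uniformly chosen group. It therefore holds a given video of VR $v$ with probability $p_v=\tau_v/F$.

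\subsection{Video Download}
We consider two rules. Under the \emph{nearest-SBS rule}, a request is a hit if the nearest SBS holding the video covers the MU. Under the \emph{any-SBS rule}, it is a hit if at least one SBS holding the video covers the MU. In both cases $H(p)$ denotes the hit probability when each SBS holds the video with probability $p\in[0,1]$.

\emph{For the any-SBS rule we always assume $\delta<1$.} The elementary case $\delta\ge1$ is treated in Remark~\ref{rem:linear}.

\section{Profit Modeling}\label{sec:profit}
\subsection{Hit Probability}
As in~\cite{li}, define
\[
A=\int_1^\infty\frac{\dd t}{1+t^{1/d}/\delta},\qquad
C=\int_0^\infty\frac{\dd t}{1+t^{1/d}/\delta}=c\,\Gamma(1+d)\delta^d,\qquad
\Theta=1+A-C>0 .
\]
We also need the measure $\nu(\mathrm dx)=(d/c)x^{-1-d}\dd x$ on $(0,\infty)$ and the functions
\[
\varphi(z)=\int_1^\infty e^{-zx}\nu(\mathrm dx),\qquad w(z)=z^{-d}\varphi(z),\qquad z>0 .
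\]
A hat denotes the Laplace transform, $\hat f(z)=\int_0^\infty e^{-zy}f(y)\dd y$. For quantities that depend on the threshold, it is taken in the variable $y=1/\delta$, over all $y>0$.

\begin{lemma}\label{lem:hit}
Under the nearest-SBS rule,
\begin{equation}\label{eq:near}
H(p)=\frac pC\int_0^\infty G(u)e^{-p\Theta u/C}\dd u .
\end{equation}
Under the any-SBS rule, $H(p)=1-\E(1-p)^{\cN}$ and
\begin{equation}\label{eq:any}
\hat H(z)=\frac pc\,z^{-1-d}\int_0^\infty G(u)e^{-pw(z)u}\dd u .
\end{equation}
In both cases $H$ is analytic, increasing and strictly concave on $[0,1]$, with $H'(0)>0>H''(0)$.

\emph{Proof:} See Appendix~\ref{app:hit}.\done
\end{lemma}

For $\sigma^2=0$, Eq.~\eqref{eq:near} becomes $H(p)=p/(C+\Theta p)$, which is Theorem~1 of~\cite{li}.

\subsection{Average Profits}
A hit saves the NSP the back-haul cost $s^{bh}>0$ and earns the VR the surcharge $s^{ld}>0$. Put $\kappa=s^{ld}/s^{bh}$; in~\cite{li}, $\kappa=1$. If VR $v$ pays $s_v$ per SBS, the profits per unit area and period are
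\[
S_v^{VR}=Dq_vs^{ld}H(\tau_v/F)-\lambda s_v\tau_v,\qquad
S^{NSP}=\sum_{v=1}^V\Big(\lambda s_v\tau_v+Dq_vs^{bh}H(\tau_v/F)\Big).
\]

\section{Problem Formulation}\label{sec:form}
The NSP announces the prices, and the VRs then choose their fractions.

\begin{problem}\label{prb:vr}
Given $s_v\ge0$, VR $v$ maximizes $S_v^{VR}$ over $\tau_v\in[0,1]$.
\end{problem}

By Lemma~\ref{lem:hit}, this problem has a unique solution $\tau_v(s_v)$.

\begin{problem}\label{prb:nsp}
The NSP maximizes $S^{NSP}$ over $s_1,\dots,s_V\ge0$, subject to $\tau_v=\tau_v(s_v)$ and $\sum_v\tau_v\le1$.
\end{problem}

\begin{definition}
A Stackelberg equilibrium (SE) is a global solution of Problem~\ref{prb:nsp} together with the VRs' responses. VR $v$ \emph{participates} if $\tau_v>0$.
\end{definition}

\section{Game Theoretic Optimization}\label{sec:opt}
We first replace prices by quantities. Define the NSP's normalized profit and marginal profit as
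\begin{equation}\label{eq:R}
R(p)=H(p)+\kappa pH'(p),\qquad m(p)=R'(p)=(1+\kappa)H'(p)+\kappa pH''(p).
\end{equation}

\begin{problem}\label{prb:red}
Maximize $\sum_vq_vR(p_v)$ over $p_1,\dots,p_V\ge0$, subject to $\sum_vp_v\le Q/N$.
\end{problem}

\begin{lemma}\label{lem:red}
The SEs are obtained exactly as follows. Take a solution of Problem~\ref{prb:red}, set $\tau_v=Fp_v$, and charge
\begin{equation}\label{eq:price}
s_v=\frac{Dq_vs^{ld}}{\lambda F}H'(p_v)
\end{equation}
if $p_v>0$, or any price at least this large if $p_v=0$.

\emph{Proof:} If the response of VR $v$ is positive, its first-order condition shows that $s_v$ is at most the value in Eq.~\eqref{eq:price}. Hence $S^{NSP}\le Ds^{bh}\sum_vq_vR(p_v)$, with equality exactly when all participants pay that value. Conversely, by strict concavity, the stated prices induce any given feasible $(p_v)$, and a lower price would not induce $p_v=0$.\done
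\end{lemma}

\subsection{Shape of the Marginal Profit}
In general $R$ is neither concave nor increasing. We work under either of the following conditions:
\begin{itemize}
\item[(C1)] $2<\alpha\le4$, $\sigma^2\ge0$ and $\kappa\ge1$;
\item[(C2)] $\alpha\ge4$, $\sigma^2=0$ and $\kappa>0$.
\end{itemize}
For $\xi\ge0$, define
\begin{equation}\label{eq:Pi}
\Pi(\xi)=\min\big(\{p\in[0,1]:m(p)\le\xi\,m(0)\}\cup\{1\}\big),\qquad \bar p=\Pi(0).
\end{equation}

\begin{theorem}\label{thm:reg}
Assume (C1) or (C2), and use either the nearest-SBS rule or the any-SBS rule with $\delta<1$. Then $m$ is strictly decreasing on $[0,\bar p]$, and $m\le0$ on $(\bar p,1]$. If (C2) holds with $\kappa\le1$, then $\bar p=1$.

\emph{Proof:} See Appendix~\ref{app:reg}.\done
\end{theorem}

\subsection{Equilibrium and Storage Thresholds}
We can now state the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Theorem~\ref{thm:reg}, an SE exists and its allocation is unique. It is
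\begin{equation}\label{eq:sol}
\tau_v^\star=F\,\Pi\Big(\frac{\mu^\star}{q_v}\Big),\qquad
\mu^\star=\min\Big\{\mu\ge0:\sum_{j=1}^V\Pi\Big(\frac\mu{q_j}\Big)\le\frac QN\Big\},
\end{equation}
and the participants pay the prices in Eq.~\eqref{eq:price}. VR $v$ participates if and only if
\begin{equation}\label{eq:U}
Q>U_v\triangleq N\sum_{j<v}\Pi\Big(\frac{q_v}{q_j}\Big).
\end{equation}
In particular, all VRs participate if and only if $Q>Q_{min}\triangleq U_V$. The leased fraction of the SBSs is
\begin{equation}\label{eq:leased}
\sum_v\tau_v^\star=\min\{1,VF\bar p\}.
\end{equation}

\emph{Proof:} See Appendix~\ref{app:main}.\done
\end{theorem}

\begin{remark}\label{rem:source}
Take the nearest-SBS rule with $\sigma^2=0$ and $\kappa=1$. Then $m(p)=2C^2/(C+\Theta p)^3$, so
\[
\Pi(\xi)=\min\{1,(C/\Theta)(\xi^{-1/3}-1)\},\qquad 0<\xi\le1 .
\]
Since $Q\le N$, the truncation at $1$ does not affect Eq.~\eqref{eq:U}. For $v=V$ that condition reads
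\[
Q>\frac{NC}{\Theta}\Big(\sum_{j=1}^V\sqrt[3]{q_j/q_V}-V\Big),
\]
which is the condition in Theorem~2 of~\cite{li}. Eq.~\eqref{eq:U} shows in addition that the search in~\cite{li} always ends at the largest admissible number of participants.
\end{remark}

\begin{remark}\label{rem:linear}
Under the any-SBS rule with $\delta\ge1$, we have $\cN\le1$, so $H$ and $R$ are linear. If ties are resolved in the NSP's favor, it is optimal to lease all SBSs to VR $1$ at the price in Eq.~\eqref{eq:price}.
\end{remark}

\begin{remark}
For the any-SBS rule, the proofs use only the PPP of received powers. The results therefore hold for any i.i.d.\ fading with $0<\E h^d<\infty$, once $\Gamma(1+d)$ is replaced by $\E h^d$ in $\omega$. This is the propagation invariance of~\cite[Lemma~1]{bk}.
\end{remark}

\section{Discussions of the Path-Loss Exponent}\label{sec:disc}
\subsection{The Transition at $\alpha=4$}
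In~\cite{li}, the NSP leases every SBS, and under the Zipf law the storage threshold grows like $V^{\gamma/3}$ as $\gamma\to\infty$, whatever the value of $\alpha$. Under the any-SBS rule, both conclusions depend on $\alpha$.

\begin{corollary}\label{cor:trans}
Use the any-SBS rule with $\delta<1$, and assume (C1) or (C2).
\begin{enumerate}
\item If (C2) holds with $\kappa\le1$, every SBS is leased.
\item If $\alpha<4$ or $\kappa>1$, there are $x_0,\delta_0>0$, depending only on $\alpha,\omega,\kappa$, such that for $\delta<\delta_0$ and all preferences $(q_v)$,
\[
\sum_v\tau_v^\star\le VFx_0\delta^{2/\alpha},\qquad Q_{min}\le(V-1)Nx_0\delta^{2/\alpha}.
\]
\item Let $\sigma^2=0$, $\kappa=1$ and $q_v\propto v^{-\gamma}$, with $V\ge2$ fixed. Then $\lim_{\delta\to0}\delta^{-2/\alpha}Q_{min}/N$ exists. As $\gamma\to\infty$, this limit has exact order $V^{\gamma/3}$ if $\alpha>4$, $V^{\gamma/4}$ if $\alpha=4$, and $1$ if $\alpha<4$.
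\end{enumerate}

\emph{Proof:} See Appendix~\ref{app:small}.\done
\end{corollary}

\begin{remark}
In~\cite{li}, the NSP's best uniform price maximizes the sum of all profits. This does not carry over. If the $q_v$ are equal and $VF\bar p<1$, the SE prices are uniform and leave SBSs unleased. Yet the sum profit $D(s^{bh}+s^{ld})\sum_vq_vH(p_v)$ is strictly increasing in each $p_v$.
\end{remark}

\subsection{Limits of the Two Conditions}
The restriction on the noise in (C2) and that on the surcharge in (C1) cannot be omitted.

\begin{proposition}\label{prop:sharp}
Use the any-SBS rule. In each of the following cases, $R(1)>R(\bar p)$ for all sufficiently small $\delta$:
\begin{itemize}
\item[(a)] any $\alpha>4$, with $\kappa=1$ and a suitable $\sigma^2>0$;
\item[(b)] any $2<\alpha<4$, with $\sigma^2=0$ and a suitable $\kappa\in(0,1)$.
\end{itemize}
In these cases the conclusion of Theorem~\ref{thm:reg} fails, and Eq.~\eqref{eq:sol} is not optimal for $V=1$ and $Q=N$.

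\emph{Proof:} See Appendix~\ref{app:small}.\done
\end{proposition}

\section{Numerical Results}\label{sec:num}
We evaluate the formulas in two cases with $\alpha=4$, $\sigma^2=0$ and $V=2$. Here $C=\pi\sqrt\delta/2$ and $A=\sqrt\delta\arctan\sqrt\delta$.

\subsection{Impact of the Association Rule}
Let $\kappa=1$, $\delta=1/2$ and $q_2/q_1=0.9$. Expand Eq.~\eqref{eq:any} in powers of $p$, and note that $\varphi^k$ is the transform of a measure on $[k,\infty)$. For $1\le y\le2$ this gives
\[
H(p)=\frac{2p\sqrt y-p^2(\sqrt y-1)^2}{\pi}.
\]
At $y=2$ we obtain $\Pi(0.9)=0.1\cdot2\sqrt2/(3(\sqrt2-1)^2)$, so $Q_{min}\approx0.550N$ under the any-SBS rule. Remark~\ref{rem:source} gives $Q_{min}\approx0.122N$ under the nearest-SBS rule. With $Q=N/2$, the second VR thus participates under the nearest-SBS rule only.

\subsection{Impact of the Surcharge}
Under the nearest-SBS rule,
\[
m(p)=\frac{1+\kappa-(\kappa-1)\Theta p/C}{C(1+\Theta p/C)^3}.
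\]
For $\delta=0.01$, the threshold used in~\cite{li}, and $\kappa=3$, we get $\bar p=2C/\Theta\approx0.368$. With $Q=N$, the NSP leases about $74\%$ of its SBSs, whereas it leases all of them when $\kappa=1$.

\section{Conclusions}\label{sec:conc}
We solved the small-cell leasing game under (C1) and (C2), both for the nearest-SBS rule and for overlapping coverage. The key fact is that the marginal profit decreases wherever it is positive. It gives a unique allocation and exact storage thresholds, which include those of~\cite{li}. With overlapping coverage and a small SINR threshold, the solution changes qualitatively at $\alpha=4$. Outside the two regimes the solution can fail, and we have not characterized the equilibrium there.

\appendices
\section{Proof of Lemma~\ref{lem:hit}}\label{app:hit}
Assume $p>0$, the formulas being trivial for $p=0$.

\emph{Nearest-SBS rule.} Let $t$ be $\pi\lambda$ times the squared distance to the nearest SBS holding the video. It is exponential with rate $p$. Given $t$, Rayleigh fading and the Laplace functional of the PPP give the coverage probability
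\[
\exp\big(-t[(1-p)C+pA]-\delta\sigma^2P^{-1}(t/\pi\lambda)^{1/d}\big).
\]
Integrating against $pe^{-pt}\dd t$ and putting $u=Ct$ gives Eq.~\eqref{eq:near}.

\emph{Any-SBS rule.} Independent thinning gives $H(p)=1-\E(1-p)^{\cN}$. Measure powers in units of $P(\pi\lambda c\,\Gamma(1+d))^{1/d}$. The received powers then form a PPP of intensity $\nu$, and the noise power is $\omega$. Note that
\[
\nu((x,\infty))=x^{-d}/c,\qquad \int_0^\infty(1-e^{-zx})\nu(\mathrm dx)=z^d .
\]
A hit occurs exactly when the strongest SBS holding the video covers the MU. Write its power as $T^{-1/d}$ and its reciprocal SINR as $Z$. Then $T$ is exponential with rate $p/c$. Given $T$, the other powers divided by $T^{-1/d}$ form a PPP of intensity $T(1-p\mathbf 1_{x>1})\nu(\mathrm dx)$. Hence
\[
\E[e^{-zZ}\mid T]=\exp\big(-\omega zT^{1/d}-Tz^d+pT(1/c-\varphi(z))\big).
\]
Since $H=\Pr(Z\le y)$, we have $\hat H=z^{-1}\E e^{-zZ}$. The substitution $u=Tz^d$ gives Eq.~\eqref{eq:any}.

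\emph{Derivatives.} For $a>0$, let $H_a(p)=p\int_0^\infty G(u)e^{-apu}\dd u$. Integration by parts gives $H_a(p)=-a^{-1}\int_0^\infty G'(u)(1-e^{-apu})\dd u$, and then
\begin{equation}\label{eq:deriv}
H_a'(p)=-\int_0^\infty uG'(u)e^{-apu}\dd u,\qquad
pH_a''(p)=\int_0^\infty\big(u^2G'(u)\big)'e^{-apu}\dd u .
\end{equation}
As $G'<0$ decays exponentially, the last assertions of the lemma follow for the nearest-SBS rule.

For the any-SBS rule, $H$ is a polynomial, and it suffices to show that $\Pr(\cN\ge2)>0$. Choose $\epsilon>0$ with $\delta(1+2\epsilon)\le1$. For large $t$, there is a positive probability that exactly two powers lie in $[t,(1+\epsilon)t]$ while the other powers and the noise sum to at most $\epsilon t$. Both of these SBSs then cover the MU.\done

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
It is enough to prove that
\begin{equation}\label{eq:goal}
m(p)>0\ \Longrightarrow\ m'(p)\le0\qquad(0<p<1),
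\end{equation}
and that $m\ge0$ on $(0,1)$ under (C2) with $\kappa\le1$. Indeed, by Eq.~\eqref{eq:goal}, $m$ is nonincreasing on every interval on which it is positive. It cannot therefore pass from a nonpositive value to a positive one. Also, $m$ is analytic and $m'(0)=(1+2\kappa)H''(0)<0$, so $m$ is constant on no interval. All assertions of the theorem follow.

Put
\[
b=1-1/\kappa,\qquad K(u)=\kappa u^2G''(u)+(\kappa-1)uG'(u).
\]
Eq.~\eqref{eq:deriv} gives
\begin{equation}\label{eq:K}
(1+\kappa)H_a'(p)+\kappa pH_a''(p)=\int_0^\infty K(u)e^{-apu}\dd u .
\end{equation}

\subsection{The Nearest-SBS Rule}
Let $\varrho(u)=-G'(u)/G(u)=1+(\omega/d)u^{1/d-1}$. Then
\[
K=\kappa u^2\varrho\,G\cdot\big(\varrho-\varrho'/\varrho-b/u\big).
\]
Under (C1), $\varrho$ is nondecreasing, $\varrho'\ge0$ is nonincreasing and $b\ge0$, so the last factor is nondecreasing. Under (C2) it equals $1-b/u$. In both cases it is positive for large $u$, and there is $u_0\ge0$ with $(u-u_0)K(u)\ge0$ for all $u>0$. By Eqs.~\eqref{eq:near} and~\eqref{eq:K},
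\[
-m'(p)=\frac\Theta{C^2}\int_0^\infty uK(u)e^{-p\Theta u/C}\dd u\ge\frac{\Theta u_0}{C}\,m(p).
\]
This proves Eq.~\eqref{eq:goal}. Under (C2) with $\kappa\le1$, we have $K\ge0$ and hence $m\ge0$.

\subsection{A Sign-Change Lemma}
The rest of this appendix concerns the any-SBS rule. We fix $p\in(0,1)$, put $r=1-p$, and study sign changes in the variable $y=1/\delta$.

Let $\cP$ be the class of bounded measurable functions $f$ on $\mathbb R$ that vanish on $(-\infty,0]$ and admit no $x_1<x_2$ with $f(x_1)<0<f(x_2)$. It is closed under uniform limits and under positive rescaling of the argument.

We use the following case of the unimodality theorem for self-decomposable laws~\cite{yamazato}, \cite[Theorem~53.1]{sato}. A probability law on $[0,\infty)$ is unimodal if its Laplace transform is $\exp(-\int_0^\infty(1-e^{-zx})k_0(x)\dd x/x)$ with $k_0\ge0$ nonincreasing. The way we verify this hypothesis is standard for generalized gamma convolutions~\cite{bondesson}.

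\begin{lemma}\label{lem:sign}
Let $0<a<1$, $\eta\ge0$ and $\beta>0$. Suppose that $f$ is bounded and continuous, vanishes on $(-\infty,0]$, and satisfies $\hat f(z)=z^{-\eta}(z^a-\beta)e^{-rz^d}$. Then $f\in\cP$.
\end{lemma}

\emph{Proof:} Put $z_0=\beta^{1/a}$ and $\Lambda(z)=\hat f(z)/(z-z_0)$, extended continuously at $z_0$. Then $\Lambda>0$ on $(0,\infty)$ and
\[
-\frac{\Lambda'(z)}{\Lambda(z)}=\frac\eta z+rd\,z^{d-1}+J(z),\qquad
J(z)=\frac1{z-z_0}-\frac{az^{a-1}}{z^a-\beta}.
\]
The poles at $z_0$ cancel, so $J$ is analytic on $\mathbb C\setminus(-\infty,0]$. It is $O(1/|z|)$ at infinity and $O(|z|^{a-1})$ at zero, and it extends continuously to both sides of $(-\infty,0)$. Cauchy's formula on a keyhole contour gives
\[
J(z)=\int_0^\infty\frac{\rho(t)}{z+t}\dd t,\qquad
\rho(t)=-\frac1\pi\operatorname{Im}J(-t+i0)=\frac{a\beta t^{a-1}\sin\pi a}{\pi|t^ae^{i\pi a}-\beta|^2}>0 .
\]
Thus $-\Lambda'/\Lambda=\hat k$, where
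\[
k(x)=\eta+\frac{rd}{c}\,x^{-d}+\int_0^\infty e^{-tx}\rho(t)\dd t
\]
is positive and decreasing. Integrating from $z_0$ to $z_0+z$, we find
\[
\frac{\Lambda(z+z_0)}{\Lambda(z_0)}=\exp\Big(-\int_0^\infty(1-e^{-zx})e^{-z_0x}k(x)\frac{\mathrm dx}x\Big),
\]
which is the transform of a unimodal law. On the other hand, $f_0(x)=\int_0^xe^{-z_0t}f(t)\dd t$ has transform $\hat f(z+z_0)/z=\Lambda(z+z_0)$. So $f_0$ is a positive multiple of a continuously differentiable unimodal density. Its derivative $e^{-z_0x}f(x)$ cannot pass from negative to positive values.\done

\subsection{The Limiting Function}
\begin{lemma}\label{lem:psi}
There is a continuous function $\psi$ on $\mathbb R$, vanishing on $(-\infty,0]$ and at infinity, with
\begin{equation}\label{eq:psihat}
\hat\psi(z)=z^{-1}K(z^d)e^{pz^d}.
\end{equation}
Under (C1) or (C2), $\psi\in\cP$. Under (C2) with $\kappa\le1$, $\psi\ge0$.
\end{lemma}

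\emph{Proof:} Let $g$ be the positive stable density with $\hat g(z)=e^{-rz^d}$, extended by zero. It is smooth on $\mathbb R$ and positive on $(0,\infty)$, where it has the convergent expansion~\cite[Sec.~14]{sato}
\begin{equation}\label{eq:series}
g(x)=\frac1\pi\sum_{j\ge1}(-1)^{j-1}\frac{r^j\,\Gamma(1+jd)\sin(\pi jd)}{j!}\,x^{-1-jd}.
\end{equation}
Put $g_1=x^2g'+(1+d)xg=x(xg)'+d\cdot xg$. By the differentiation rules for Laplace transforms, the functions $g'$, $xg$, $(xg)'$ and $g_1$ have transforms equal to $\hat g$ times
\[
z,\qquad rd\,z^{d-1},\qquad rd\,z^d,\qquad r^2d^2z^{2d-1},
\]
respectively. The right-hand side of Eq.~\eqref{eq:psihat} equals
\[
e^{-\omega z}\hat g(z)\Big[\kappa z^{2d-1}+\frac{2\kappa\omega}dz^d+\frac{\kappa\omega^2}{d^2}z+(1-\kappa)z^{d-1}+\frac\omega d\Big(1-\frac\kappa d\Big)\Big].
\]
Inverting term by term, with $W=r\omega$, we obtain
\begin{equation}\label{eq:psi}
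\frac{r^2d^2}\kappa\,\psi(x+\omega)=(x+W)^2g'(x)+\big[(1+d-brd)(x+W)+p(1-d)W\big]g(x).
\end{equation}
This function is continuous, vanishes for $x\le0$, and is $O(x^{-d})$ at infinity by Eq.~\eqref{eq:series}.

Assume (C2), so that $d\le1/2$ and $\hat\psi(z)=\kappa z^{d-1}(z^d-b)e^{-rz^d}$. If $\kappa\le1$, then $b\le0$ and $\hat\psi$ is completely monotone, so $\psi\ge0$. If $\kappa>1$, Lemma~\ref{lem:sign} applies with $a=d$, $\eta=1-d$ and $\beta=b$.

Now assume (C1), so that $d\ge1/2$ and $b\ge0$. For every constant $\beta>0$, we have $g_1-\beta g\in\cP$. For $d>1/2$ this follows from Lemma~\ref{lem:sign} with $a=2d-1$ and $\eta=0$. For $d=1/2$ it holds because $g_1$ is a multiple of $g$.

For $x>0$ put $t=x/(x+W)\in(0,1]$. Substituting $g'=(g_1-(1+d)xg)/x^2$ turns the right-hand side of Eq.~\eqref{eq:psi} into
\[
t^{-2}\big(g_1(x)-B(x)g(x)\big),\qquad B(x)=W\big[(1+d)t-p(1-d)t^2\big]+brd\,xt .
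\]
Since $t$ is nondecreasing in $x$ and $1+d\ge2(1-d)$, the function $B$ is nonnegative and nondecreasing. If $\psi\notin\cP$, there are $0<x_1<x_2$ with
\[
\frac{g_1(x_1)}{g(x_1)}<B(x_1)\le B(x_2)<\frac{g_1(x_2)}{g(x_2)}.
\]
Any $\beta$ strictly between the last two quantities is positive and has $g_1-\beta g\notin\cP$. This is a contradiction.\done

\subsection{Transfer to a Finite SINR Threshold}
Let $X$ be the subordinator with Laplace exponent
\[
\chi(z)=\int_0^1(1-e^{-zx})\nu(\mathrm dx)=z^d-1/c+\varphi(z).
\]
Independently of $X$, let $T_n$ be the $n$-th arrival time of a Poisson process of rate $p/c$. Define
\begin{equation}\label{eq:fn}
f_n(y)=\E\,\psi\Big(\frac{y-X(pT_n)}{T_n^{1/d}}\Big),\qquad n\ge1 .
\end{equation}
These functions are bounded and continuous, and vanish for $y\le0$. Fubini's theorem and Eq.~\eqref{eq:psihat} give $\hat f_n(z)=z^{-1}\E[K(T_nz^d)e^{pT_n(1/c-\varphi(z))}]$. Inserting the gamma density of $T_n$, we get
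\begin{equation}\label{eq:fnhat}
z^{1+nd}\hat f_n(z)=\frac{(p/c)^n}{(n-1)!}\int_0^\infty u^{n-1}K(u)e^{-pw(z)u}\dd u .
\end{equation}

\emph{Step 1: relation to $m$.} The $p$-derivatives of $1-\E(1-p)^{\cN}$ are bounded by polynomials in $y$, because $\cN\le1+y$. They are also continuous in $y$, because almost surely no SBS has SINR exactly equal to a given threshold. We may therefore differentiate Eq.~\eqref{eq:any} in $p$ under the transform. By Eqs.~\eqref{eq:K} and~\eqref{eq:fnhat}, the transforms of $m(p)$ and $m'(p)$ are $\hat f_1/p$ and $-c\varphi\hat f_2/p^2$. Thus, for every $y>0$,
\begin{equation}\label{eq:mf}
m(p)=\frac{f_1(y)}p,\qquad m'(p)=-\frac c{p^2}\int_1^\infty f_2(y-x)\,\nu(\mathrm dx).
\end{equation}
In particular, $m(p)\ge0$ under (C2) with $\kappa\le1$, since then $\psi\ge0$.

\emph{Step 2: a recursion.} For bounded measurable $f$ vanishing on $(-\infty,0]$, set $\cM_nf=0$ on $(-\infty,0]$ and
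\begin{equation}\label{eq:M}
(\cM_nf)(y)=nd\int_0^1t^{nd-1}f(y/t-1)\dd t=nd\,y^{nd}\int_y^\infty x^{-nd-1}f(x-1)\dd x,\qquad y>0 .
\end{equation}
The transform of $\cM_nf$ is $nd\,z^{-1-nd}\int_0^zt^{nd}e^{-t}\hat f(t)\dd t$.

Since $w(z)=(d/c)\int_z^\infty e^{-x}x^{-1-d}\dd x$, we have $w'(z)=-(d/c)e^{-z}z^{-1-d}$. Differentiating Eq.~\eqref{eq:fnhat} now yields
\[
\big(z^{1+nd}\hat f_n(z)\big)'=nd\,z^{nd}e^{-z}\hat f_{n+1}(z).
\]
As $f_n$ is bounded, $z^{1+nd}\hat f_n(z)\to0$ when $z\to0$. So $f_n$ and $\cM_nf_{n+1}$ have the same transform. Both are continuous on $(0,\infty)$, and hence
\begin{equation}\label{eq:rec}
f_n=\cM_nf_{n+1}.
\end{equation}

\emph{Step 3: properties of $\cM_n$.} The first form in Eq.~\eqref{eq:M} is an average, so $\|\cM_nf\|_\infty\le\|f\|_\infty$. Moreover, $\cM_n$ preserves $\cP$. To see this, let $f\in\cP$ and choose $x_*\in[0,\infty]$ with $f(x-1)\ge0$ for $x<x_*$ and $f(x-1)\le0$ for $x>x_*$. As a function of $y$, the last integral in Eq.~\eqref{eq:M} is nonincreasing up to $x_*$ and nonpositive from $x_*$ on. Once negative, it never becomes positive.

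\emph{Step 4: passage to the limit.} Put $\ell_n=(cn/p)^{1/d}$. The subordinator $X$ has finite mean and $1/d>1$. The strong law of large numbers therefore gives $\ell_n/T_n^{1/d}\to1$ and $X(pT_n)/T_n^{1/d}\to0$ almost surely. Because $\psi$ is continuous and vanishes at $\pm\infty$, we have $\sup_y|\psi(ay-\epsilon)-\psi(y)|\to0$ as $(a,\epsilon)\to(1,0)$. Bounded convergence in Eq.~\eqref{eq:fn} gives $\|f_n-\psi(\cdot/\ell_n)\|_\infty\to0$. By Steps 2 and 3,
\[
\big\|f_2-\cM_2\cdots\cM_{n-1}\psi(\cdot/\ell_n)\big\|_\infty\le\big\|f_n-\psi(\cdot/\ell_n)\big\|_\infty\longrightarrow0 .
\]
Each approximating function lies in $\cP$, by Lemma~\ref{lem:psi} and Step 3. Hence $f_2\in\cP$.

\emph{Step 5: conclusion.} Suppose that $m(p)>0$ at $y=1/\delta$. Then $(\cM_1f_2)(y)=f_1(y)>0$, so $f_2(x-1)>0$ for some $x>y$. Since $f_2\in\cP$, it follows that $f_2\ge0$ on $(-\infty,y-1]$. The second identity in Eq.~\eqref{eq:mf} gives $m'(p)\le0$. This proves Eq.~\eqref{eq:goal} and the theorem.\done

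\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Theorem~\ref{thm:reg}, $\Pi$ is continuous and nonincreasing on $[0,\infty)$, and $\Pi(\xi)=0$ exactly when $\xi\ge1$. Hence $\Sigma(\mu)=\sum_j\Pi(\mu/q_j)$ is continuous and nonincreasing, with $\Sigma(0)=V\bar p$ and $\Sigma(q_1)=0$. So $\mu^\star$ exists. If $V\bar p\le Q/N$, then $\mu^\star=0$, and otherwise $\Sigma(\mu^\star)=Q/N$. This gives Eq.~\eqref{eq:leased} for the allocation in Eq.~\eqref{eq:sol}.

Put $p_v^\star=\Pi(\mu^\star/q_v)$. By Theorem~\ref{thm:reg}, the derivative of $q_vR(p)-\mu^\star m(0)p$ is positive for $p<p_v^\star$ and nonpositive for $p>p_v^\star$. Its zeros are isolated, because $m$ is analytic and nonconstant. So $p_v^\star$ is the unique maximizer of this function on $[0,1]$. For any feasible $(p_v)$, it follows that
\[
\sum_vq_v\big(R(p_v)-R(p_v^\star)\big)\le\mu^\star m(0)\sum_v(p_v-p_v^\star)\le0,
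\]
and the first inequality is strict unless $p_v=p_v^\star$ for all $v$. Thus $(p_v^\star)$ is the unique solution of Problem~\ref{prb:red}, and Lemma~\ref{lem:red} gives the SE.

Finally, VR $v$ participates exactly when $\mu^\star<q_v$, and $\Sigma(q_v)=U_v/N$. If $\Sigma(q_v)<Q/N$, then $\mu^\star<q_v$ by continuity. Conversely, if $\mu^\star<q_v$, then $Q/N\ge\Sigma(\mu^\star)>\Sigma(q_v)$, since the $v$-th term is positive at $\mu^\star$ and zero at $q_v$. This proves Eq.~\eqref{eq:U}.\done

\section{Proofs of Corollary~\ref{cor:trans} and Proposition~\ref{prop:sharp}}\label{app:small}
\subsection{The Small-Threshold Limit}
This subsection needs neither (C1) nor (C2). In the units of Appendix~\ref{app:hit}, let $I$ be the total received power, and put $L=(I+\omega)^{-d}/c$. An SBS covers the MU when its power is at least $\delta(I+\omega)/(1+\delta)$. Almost surely, the number of powers above $t$ is asymptotic to $t^{-d}/c$ as $t\to0$. Hence $\delta^d\cN\to L$ almost surely as $\delta\to0$. We have
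\begin{align*}
R(p)&=\E\big[1-(1-p)^{\cN}+\kappa p\cN(1-p)^{\cN-1}\big],\\
p\,m(p)&=\E\big[(1+\kappa)p\cN(1-p)^{\cN-1}-\kappa p^2\cN(\cN-1)(1-p)^{\cN-2}\big],
\end{align*}
and the integrands are uniformly bounded for $p\le1/2$. Therefore, for $x>0$,
\begin{equation}\label{eq:lim}
\begin{split}
R(x\delta^d)&\to R_0(x)\triangleq1+\E\big[(\kappa xL-1)e^{-xL}\big],\\
\delta^dm(x\delta^d)&\to m_0(x)\triangleq R_0'(x)=\E\big[L(1+\kappa-\kappa xL)e^{-xL}\big].
\end{split}
\end{equation}
The first limit is locally uniform on $[0,\infty)$, since the same argument applies along any convergent sequence of values of $x$. The second also holds at $x=0$, because Mecke's formula gives $\E\cN=\E\,\nu([\delta(I+\omega),\infty))=\delta^{-d}\E L$.

The density of $I$ is given by Eq.~\eqref{eq:series} with $r=1$. By a change of variables, the density of $L$ near $t=0$ is
\[
a_0+a_1t+a_2t^2+O(t^3+\omega t^{1/d}),
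\]
uniformly for bounded $\omega$. Here $a_j$ depends only on $d$ and has the sign of $(-1)^j\sin(\pi(j+1)d)$. Thus $a_0>0$, $a_1$ has the sign of $4-\alpha$, and $a_2<0$ when $\alpha=4$.

Values of $L$ bounded away from zero contribute exponentially little to Eq.~\eqref{eq:lim} as $x\to\infty$. Integrating the expansion of the density, we obtain
\begin{align}
R_0(x)-1&=\frac{(\kappa-1)a_0}x+\frac{(2\kappa-1)a_1}{x^2}+O(x^{-3}+\omega x^{-1-1/d}),\label{eq:R0}\\
m_0(x)&=-\frac{(\kappa-1)a_0}{x^2}-\frac{2(2\kappa-1)a_1}{x^3}-\frac{6(3\kappa-1)a_2}{x^4}+O(x^{-5}+\omega x^{-2-1/d}),\label{eq:m0}
\end{align}
uniformly for bounded $\omega$ and $\kappa$.

\subsection{Proof of Corollary~\ref{cor:trans}}
Part 1 follows from $\bar p=1$ and Eq.~\eqref{eq:leased}.

In part 2, either $\kappa>1$, or $\kappa=1$ and $a_1>0$. By Eq.~\eqref{eq:m0}, $m_0(x_0)<0$ for some $x_0$. So $\bar p\le x_0\delta^d$ for small $\delta$. Both bounds follow from Theorem~\ref{thm:main} and $\Pi\le\bar p$.

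For part 3, Theorem~\ref{thm:reg} and Eq.~\eqref{eq:lim} show that $\max\{m_0,0\}$ is nonincreasing. The function $m_0$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$, positive at zero, and tends to zero at infinity. It is thus strictly decreasing where it is positive. For $0<\xi<1$, the equation $m_0(x)=\xi m_0(0)$ therefore has a unique root $\Pi_0(\xi)$, and $\delta^{-d}\Pi(\xi)\to\Pi_0(\xi)$. Hence
\[
\delta^{-d}Q_{min}/N\to\sum_{j<V}\Pi_0\big((j/V)^\gamma\big).
\]
By Eq.~\eqref{eq:m0}, $m_0(x)\sim2|a_1|x^{-3}$ if $\alpha>4$ and $m_0(x)\sim12|a_2|x^{-4}$ if $\alpha=4$. If $\alpha<4$, then $m_0$ has a positive zero. As $\xi\to0$, $\Pi_0(\xi)$ accordingly has exact order $\xi^{-1/3}$, $\xi^{-1/4}$ or $1$. The term $j=1$ determines the order of the sum.\done

\subsection{Proof of Proposition~\ref{prop:sharp}}
Let the parameter $\theta\ge0$ be $\omega$ in case (a) and $\kappa$ in case (b). The function $R_0$ is jointly continuous in $(\theta,x)$, and so is $m_0$ for $x>0$. We need three facts.

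First, $R_0<1$ everywhere when $\theta=0$. In case (b) this is immediate from Eq.~\eqref{eq:lim}. In case (a), $R_0$ is nondecreasing by Theorem~\ref{thm:reg}, and it is below $1$ for large $x$ by Eq.~\eqref{eq:R0}.

Second, $R_0$ exceeds $1$ somewhere for some $\theta=\theta_1$, with $\theta_1<1$ in case (b). In case (a), $c\,\omega^dL\to1$ as $\omega\to\infty$, so $R_0(2c\,\omega^d)\to1+e^{-2}$. In case (b), Eq.~\eqref{eq:R0} gives the claim at $\kappa=1$, and it persists for slightly smaller $\kappa$.

Third, by Eq.~\eqref{eq:R0}, there is $x_2$ such that $R_0<1$ on $[x_2,\infty)$ for all $\theta\in[0,\theta_1]$.

By compactness, there is a least $\theta_0\in(0,\theta_1]$ at which $R_0$ takes a value at least $1$. At $\theta_0$ the function later falls below $1$, so $m_0(x_1)<0$ for some $x_1>0$. Choose $\theta\in(0,\theta_0)$ close enough to $\theta_0$ that this inequality persists. For small $\delta$ we then have $\bar p\le x_1\delta^d$, and
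\[
\limsup_{\delta\to0}R(\bar p)\le\max_{[0,x_1]}R_0<1 .
\]
On the other hand, $R(1)\ge H(1)=\Pr(\cN\ge1)\to1$. So $R(1)>R(\bar p)$ for small $\delta$, and $m$ is positive somewhere on $(\bar p,1]$. For $V=1$ and $Q=N$, Eq.~\eqref{eq:sol} selects $p_1=\bar p$, although $p_1=1$ is feasible and more profitable.\done

\end{document}
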